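# Decentralized adaptive sliding mode control with minimum total gain under recurrent uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether sliding gains that are adapted independently, one per input channel, can find the smallest total gain that rejects an unknown uncertainty. The sliding dynamics are strictly passive, each channel measures only its own switching variable, and the uncertainty is matched and bounded with no known bound. We schedule the constants in the rate-limited law of Liao, Pan, Borrelli and Hedrick. With exact measurements, the sliding variable then tends to zero and the total gain tends to the exact minimum, provided the uncertainty recurs on a known time scale, however long. One schedule serves all periodic and almost periodic uncertainties, and almost every path of every stationary one. Sufficiently small noise changes the conclusion only slightly. Without a known time scale, independent deterministic rate-limited laws that always regulate lose a factor of at least $\ln m$ with $m$ channels. If the input matrix has uniformly full row rank, a coordinator avoids this loss: it reaches ideal sliding in finite time, within any margin of the least total gain that suffices at all times.

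## I. INTRODUCTION

A sliding mode controller rejects a matched uncertainty once its switching gain is large enough. Any excess gain is paid for in chattering. Adaptive sliding mode control therefore tries to find a sufficient but small gain online.

Several methods are available for a single gain. The integral law of [2] needs no uncertainty bound, but it never lowers the gain. The law of [3] also lowers it near the sliding surface. Equivalent-control methods [4], [5] follow the magnitude of a smooth uncertainty, and barrier functions [6] enforce a prescribed accuracy. Liao, Pan, Borrelli and Hedrick [1] gave an increase/decrease law with a prescribed bound on the adaptation rate. They concluded from simulations that it brings the gain down to the minimum possible value.

With several inputs this minimum is much harder to find. Redundant actuators, or the links of a network, can substitute for one another. The least total gain solves a linear program with a constraint for every direction and every value of the uncertainty. For networks with known demand sets, such design problems are treated offline [7]. Here no channel knows a single constraint of the program.

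The closest adaptive results do not solve it. Local adaptation of coupling gains gives synchronization [8], but not optimal gains. Physarum dynamics optimize link capacities by a local rule, for one constant demand [9] or for a finite list of demands processed simultaneously with a two-norm objective [10]. Mirror-descent adaptation selects a minimum-norm parameter if the estimate converges to one that reproduces the dynamics exactly [11].

The objective of this paper is to show that the mechanism of [1] can solve this program exactly, with no model and no communication (Theorem III.2). We assume strictly passive sliding dynamics and an uncertainty that recurs on a known time scale. We also show that independent laws need such a time scale (Theorem IV.1), while coordinated ones can do without it (Theorem IV.2). The idea of selecting an optimal feasible point by a slowly vanishing term comes from hierarchical minimization [12], [13] and random constraint projection [14]. Those methods evaluate the constraints directly. Our channels feel a constraint only through the transient it causes in the plant.

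Section II states the problem. Section III gives the law and its analysis, and Section IV studies what its tuning requires. Sections V and VI contain examples and a comparison with existing laws.

## II. PRELIMINARIES

### A. Problem Statement

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. Consider the sliding dynamics

$$\dot s=-A(t)s+B(t)u+d(t),\qquad s\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where $B$ has columns $b_1,\dots,b_m$. Channel $i$ measures its switching variable $\sigma_i=b_i^Ts$. The ideal relay is $u_i=-K_i\,\mathrm{sgn}(\sigma_i)$, with $\mathrm{sgn}(0)=[-1,1]$.

**Assumption 1:** $A$, $B$ and $d$ are bounded and measurable, and $v^TA(t)v\ge k|v|^2$ for some $k>0$ and all $v,t$.

Let $\bar a$ and $\bar b$ bound $\|A\|$ and the $|b_i|$. None of these signals or constants is known to the controller. The signals may be state-dependent terms evaluated along the trajectory. The loop of [1] is the case $n=m=1$, $A=k$, $B=1$, $d=\Delta f$.

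For $K\ge0$ define

$$D_K(t,v)=v^Td(t)-\sum_iK_i|b_i(t)^Tv|.\tag{2}$$

We say that $K$ *suffices at time $t$* if $D_K(t,v)\le0$ for all $v$. By convex separation, this means that $B(t)u+d(t)=0$ has a solution with $|u_i|\le K_i$.

Let $\mathcal F_T$ be the set of gains that suffice for almost every $t\ge T$. These sets are closed and convex, and they increase with $T$. Let $\mathcal F$ be the closure of their union.

**Assumption 2:** $\mathcal F_0\ne\emptyset$, that is, the uncertainty is matched and bounded.

Both assumptions hold throughout. Define

$$\Gamma=\min_{K\in\mathcal F}\|K\|_1,\qquad \Gamma_0=\min_{K\in\mathcal F_0}\|K\|_1\ \ge\ \Gamma.\tag{3}$$

The minimizers of the first problem form a compact convex set $\mathcal M$. Our goal is $s(t)\to0$ and $\mathrm{dist}(K(t),\mathcal M)\to0$. In the setting of [1], $\Gamma$ is the essential upper limit of $|\Delta f|$ as $t\to\infty$.

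### B. Recurrent Uncertainties

Divide time into *epochs* $E_j=[T_{j-1},T_j)$, with $T_0=0$ and lengths $|E_j|\ge1$.

**Definition:** The uncertainty $(B,d)$ is *recurrent* for these epochs if the following holds. For each $K\ge0$ outside $\mathcal F$ there are a unit vector $v$ and numbers $h,\delta>0$ such that all but finitely many epochs contain an interval $[t,t+h]$ with

$$\int_t^{t+h}D_K(\tau,v)\,d\tau\ge\delta.\tag{4}$$

In words, each insufficient gain is exposed at least once in every late epoch.

**Lemma II.1:** Let the uncertainty be recurrent for some epochs. Every input, causal or not, that gives $s\to0$ in (1) satisfies $\sum_i\operatorname{ess\,limsup}|u_i|\ge\Gamma$.

*Proof:* If $|u_i|\le Q_i$ on $[t,t+h]$ and $|v|=1$, then $v^T\dot s\ge D_Q(\cdot,v)-\bar a|s|$ there. Hence

$$\int_t^{t+h}D_Q(\tau,v)\,d\tau\le(2+h\bar a)\max_{[t,t+h]}|s|.\tag{5}$$

If the claim fails, then eventually $|u_i|\le Q_i$ for some $Q$ with $\|Q\|_1<\Gamma$. Since $Q\notin\mathcal F$, (4) and (5) contradict $s\to0$. □

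Thus $\Gamma$ bounds the total amplitude of any controller from below, even one that knows the future. The next lemma shows that recurrence is a mild condition.

**Lemma II.2:** The uncertainty is recurrent in each of the following cases.

(a) $(B,d)$ is periodic and all late epochs last at least two periods, or $(B,d)$ is Bohr almost periodic and $|E_j|\to\infty$.

(b) $(B,d)$ is a jointly measurable, strictly stationary process and $T_j=2^j$ for $j\ge1$. Here recurrence holds almost surely.

(c) $(B,d)$ is uniformly continuous, $BB^T\succeq\beta^2I$ for some $\beta>0$, and the epochs are suitably chosen, depending on $(B,d)$.

*Proof:* Every $K\notin\mathcal F$ lies below a rational vector outside $\mathcal F$, and $D_K$ decreases with $K$. So it is enough to treat rational $K$.

Since $K\notin\mathcal F_0$, some $v$ in a fixed countable dense set of unit vectors has $D_K(\cdot,v)>0$ on a set of positive measure. By Lebesgue differentiation, (4) holds strictly at some rational $t_0$, with rational $h,\delta>0$ and with $h$ as small as we wish.

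(a) The left side of (4) is continuous and periodic, or almost periodic, in $t$. It therefore exceeds $\delta$ once per period, or on a relatively dense set.

(b) Fix one of the countably many tuples $(K,v,h,\delta,t_0)$. The events that (4) holds at $t=t_0+p$, for $p=0,1,\dots$, form a stationary sequence. By Birkhoff's theorem they have a limiting frequency, which is the conditional probability of the first event given the invariant $\sigma$-field. This frequency is almost surely positive on the first event. A positive frequency gives an occurrence in the first half of every late epoch. Discard the exceptional null sets of all tuples.

(c) Take $\epsilon>0$ with $K+\epsilon\mathbf 1\notin\mathcal F$. There are times $t_p\to\infty$ and unit vectors $v_p$ with $D_{K+\epsilon\mathbf 1}(t_p,v_p)>0$, so $D_K(t_p,v_p)\ge\epsilon\beta$. Along a subsequence, $v_p\to v$. Uniform continuity gives (4), with fixed $h,\delta$, at arbitrarily late times. Enumerate the rational $K\notin\mathcal F$, and make $E_j$ long enough to contain such an interval for each of the first $j$. □

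### C. Adaptive Sliding Mode Control Revisited

The integral law [2] is $\dot K=|s|/\rho$. The law of [1] is

$$\dot K=\frac1\rho\left[1-\frac{2\phi^2}{(|s|+\phi)^2}\right],\tag{6}$$

with $K$ kept nonnegative. Its rate never exceeds $1/\rho$. The gain falls inside the layer $|s|<(\sqrt2-1)\phi$ and rises outside it. Section VI shows that both laws can miss $\Gamma$ by large factors when they are applied channel by channel.

## III. NEW ADAPTIVE SLIDING MODE CONTROL

### A. Motivation and Design Idea

One more unit of gain in channel $i$ removes energy from (1) at the rate $|\sigma_i|$. Each channel therefore measures its own marginal usefulness. If all gains fall at a common rate and rise in proportion to $|\sigma_i|$, gain is transferred to the channels where it does the most good.

Two changes to (6) make this work. The rising part must be asymptotically linear, so we let $\phi$ grow. The falling part must be negligible over one epoch but have an infinite total, so that any excess is eventually removed.

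### B. New Adaptation Control Law

Choose $\rho>0$ and sequences with

$$1\le\phi_1\le\phi_2\le\cdots,\qquad 0<\lambda_j<1,\qquad \sum_j\lambda_j=\infty,\qquad w_j\ge0.$$

On $E_j$ set $\phi=\phi_j$, $\ell=\lambda_j/|E_j|$ and $w=w_j$. Channel $i$ reads $y_i=\sigma_i+\nu_i$, where the noise is measurable and $|\nu_i|\le w$. It applies

$$u_i=-K_i\,\mathrm{sat}(y_i/w),\qquad \dot K_i=\frac1\rho\left[1-\frac{\phi^2}{(|y_i|+\phi)^2}-\ell\,\xi_i\right],\qquad K_i(0)\ge0.\tag{7}$$

Here $\xi_i=1$ if $K_i>0$. If $K_i=0$, then $\xi_i\in[0,1]$ takes a value that keeps $K_i$ nonnegative. The case $w=0$ means exact measurements and the ideal relay.

The closed loop is a differential inclusion that is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. Its solutions exist for all time, and our statements hold for every solution. Clearly $|\dot K_i|\le1/\rho$. Law (6) is the case of constant $\phi$ and $\ell=1/2$, with $\rho$ halved.

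The schedule enters the analysis through the single number

$$\alpha_\infty=\limsup_{j\to\infty}\ \max\left\{\frac1{\phi_j},\ \phi_j\lambda_j,\ \frac{8w_j|E_j|}{\phi_j\lambda_j}\right\}.\tag{8}$$

The *default schedule* $T_j=2^j$, $\phi_j=\sqrt j$, $\lambda_j=1/(2j)$, $w_j=0$ has $\alpha_\infty=0$. The first theorem needs no recurrence.

**Theorem III.1:** Given the system (1) with the law (7), there are $\alpha_0,C_0>0$, depending only on $A,B,d,\rho$, such that the following hold when $\alpha_\infty<\alpha_0$.

(i) $|s|$, $|\dot s|$ and $|K|$ are at most $C_0$ for almost all large $t$.

(ii) $\int_0^{T_j}|s|^2dt=O\big(\phi_j+\sum_{p\le j}\phi_p\lambda_p\big)$. For the default schedule, $\int_0^t|s|^2d\tau=O(\sqrt{\ln t})$.

(iii) If $\alpha_\infty=0$, then $\displaystyle\limsup_{t\to\infty}\ \frac{\int_0^t\ell\,\|K\|_1\,d\tau}{\int_0^t\ell\,d\tau}\le\Gamma$.

*Proof:* Fix $\alpha>\alpha_\infty$, and consider only epochs in which the maximum in (8) is at most $\alpha$. From (7),

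$$\sigma_iu_i\le y_iu_i+wK_i\le-K_i(|y_i|-w)+wK_i\le-K_i|\sigma_i|+3wK_i .$$

If $P\in\mathcal F_T$, then $s^Td\le\sum_iP_i|\sigma_i|$ for almost every $t\ge T$. Hence

$$\frac12\frac{d}{dt}|s|^2\le-k|s|^2+\sum_i(P_i-K_i)|\sigma_i|+3w\|K\|_1.\tag{9}$$

Consider the Lyapunov function candidate

$$W_P=\frac{|s|^2}{\phi}+\frac\rho2|K-P|^2 .$$

Its jumps between epochs are downward, because $\phi$ does not decrease.

On $x\ge0$ the function $\psi(x)=1-(1+x)^{-2}$ is 2-Lipschitz and satisfies $2x-3x^2\le\psi(x)\le2x$. With $x_i=|\sigma_i|/\phi$ this gives

$$(K_i-P_i)\,\psi(|y_i|/\phi)\le2(K_i-P_i)x_i+3P_ix_i^2+\frac{2w}{\phi}(K_i+P_i).$$

Also $(K_i-P_i)\xi_i\ge K_i-P_i$. When these are combined with (9), the terms linear in $|\sigma_i|$ cancel:

$$\dot W_P\le-\left(\frac{2k}{\phi}-\frac{3\bar b^2\|P\|_1}{\phi^2}\right)|s|^2+\frac{8w}{\phi}\big(\|K\|_1+\|P\|_1\big)-\ell\big(\|K\|_1-\|P\|_1\big).$$

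We have $1/\phi\le\alpha$ and $8w/\phi\le\alpha\ell$. So if $3\alpha\bar b^2\|P\|_1\le k$,

$$\dot W_P\le-\frac k\phi|s|^2-\ell\,\big[(1-\alpha)\|K\|_1-(1+\alpha)\|P\|_1\big].\tag{10}$$

Choose $\alpha_0\le1/2$ with $3\alpha_0\bar b^2\Gamma_0\le k$, and take $\alpha\le\alpha_0$. Let $W_0$ denote $W_P$ for some $P\in\mathcal F_0$ with $\|P\|_1=\Gamma_0$. Then

$$\dot W_0\le-\frac k\phi|s|^2-\frac\ell2\big(\|K\|_1-3\Gamma_0\big).\tag{11}$$

(i) Since $\ell\le1$, the right side of (11) is at most $-\ell\,[\,k|s|^2/\phi+\|K\|_1/2-3\Gamma_0/2\,]$. The bracket is at least 1 whenever $W_0\ge C_1$, for a constant $C_1=C_1(k,\rho,\Gamma_0)$. As $\int\ell=\infty$, we get $W_0\le C_1$ for all large $t$. This bounds $K$ and hence $u$. Assumption 1 and (1) then give ultimate bounds for $s$ and $\dot s$.

(ii) By (11), $\phi W_0$ has derivative at most $-k|s|^2+\frac32\Gamma_0\phi\ell$ inside late epochs. By (i), its jump at $T_j$ is $O(\phi_{j+1}-\phi_j)$. Integrate and sum.

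(iii) Integrate (10) and divide by $\int_0^t\ell$. The upper limit is at most $\frac{1+\alpha}{1-\alpha}\|P\|_1$. Let $\alpha\to0$, and take the infimum over $T$ and $P\in\mathcal F_T$. □

### C. Convergence and Stability Analysis

Theorem III.1 compares the gain with $\Gamma$ only on average. Recurrence turns this into convergence, which is our main result.

**Theorem III.2:** Given the system (1) with the law (7), let the uncertainty be recurrent for the chosen epochs. For every $r>0$ there is $\alpha_r>0$, depending only on $r,A,B,d,\rho$ and the epochs, such that $\alpha_\infty<\alpha_r$ implies

$$\limsup_{t\to\infty}|s(t)|\le r,\qquad\limsup_{t\to\infty}\mathrm{dist}(K(t),\mathcal M)\le r$$

for all initial conditions. In particular, if $\alpha_\infty=0$, then

$$s(t)\to0,\qquad\mathrm{dist}(K(t),\mathcal M)\to0,\qquad\sum_iK_i(t)\to\Gamma .$$

*Proof:* Keep the number $\alpha>\alpha_\infty$ from the preceding proof. Below, *eventually* means for all large $t$, provided $\alpha$ is below a threshold. Each threshold depends only on the data listed in the theorem and on the quantities fixed so far. Let $\mathcal K=\{K\ge0:|K|\le C_0\}$.

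*Step 1: if an open set $\mathcal O$ contains $\mathcal F\cap\mathcal K$, then eventually $K(t)\in\mathcal O$.*

Let $\bar K\in\mathcal K\setminus\mathcal O$, and choose $\epsilon>0$ with $Q=\bar K+3\epsilon\mathbf 1\notin\mathcal F$. Since $\mathcal K\setminus\mathcal O$ is compact, it is enough to show that $K(t)$ eventually avoids the open $\epsilon$-ball around $\bar K$.

Suppose that $K(t_*)$ is in this ball, with $t_*\in E_q$ and $q$ large. Let $p<q$ be the largest index such that

$$\sum_{j=p}^{q-1}\lambda_j\ge\rho\epsilon .$$

Because $\sum\lambda_j=\infty$, this index exists and tends to infinity with $q$. For late epochs $\lambda_j\le\alpha$. So if $2\alpha\le\rho\epsilon$, the maximality of $p$ gives $\sum_{j=p}^q\lambda_j\le2\rho\epsilon$.

Gains fall slowly, since $\dot K_i\ge-\ell/\rho$. Looking backward from $t_*$, we find

$$K(t)\le K(t_*)+2\epsilon\mathbf 1\le Q\qquad\text{on }E_p\cup\dots\cup E_{q-1}.$$

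By recurrence, each of these epochs contains an interval on which (4) holds for $Q$, with fixed $v,h,\delta$. By (5), $|s|$ reaches $\delta_1=\delta/(2+h\bar a)$ on that interval. Since $|\dot s|\le C_0$,

$$\int_{E_j}|s|^2dt\ge c:=\frac{\delta_1^2}{4}\min\left\{h,\frac{\delta_1}{2C_0}\right\},\qquad p\le j<q .$$

Integrate (11) over these epochs and use $1/\phi_j\ge\lambda_j/\alpha$:

$$\frac{kc\rho\epsilon}{\alpha}\le kc\sum_{j=p}^{q-1}\frac1{\phi_j}\le C_1+3\rho\epsilon\,\Gamma_0 .$$

This is impossible for small $\alpha$.

*Step 2: the sliding variable is small.*

Fix $\epsilon>0$. Cover $\mathcal F\cap\mathcal K$ by finitely many open $\epsilon$-balls with centers in $\bigcup_T\mathcal F_T$. All centers lie in one $\mathcal F_T$. By Step 1, $K(t)$ eventually lies in the union of these balls.

At each time apply (9) with $P$ the center of a ball containing $K(t)$. Since $w\le\alpha\phi\ell\le\alpha^2$,

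$$\frac12\frac d{dt}|s|^2\le-k|s|^2+\epsilon m\bar bC_0+3\alpha^2\sqrt m\,C_0 .$$

Small $\epsilon$ and $\alpha$ give $\limsup|s|\le r$.

*Step 3: the gain is nearly minimal.*

The set $\{K\in\mathcal F:\mathrm{dist}(K,\mathcal M)\ge r\}$ is closed and contains no minimizer. So $\|K\|_1>\Gamma+3g$ on it for some $g>0$. Step 1 then shows that eventually

$$\mathrm{dist}(K(t),\mathcal M)<r\qquad\text{or}\qquad\|K(t)\|_1>\Gamma+3g.\tag{12}$$

Let $\epsilon=\min\{r,g/\sqrt m\}$. Cover $\mathcal M$ by finitely many $\epsilon$-balls that meet $\mathcal M$ and have centers in one $\mathcal F_T$. Let $\mathcal C\subset\mathcal F_T$ be the convex hull of the centers. Since $\mathcal M$ is convex, the Hausdorff distance between $\mathcal C$ and $\mathcal M$ is at most $\epsilon$. Hence $\|P\|_1\le\Gamma+g$ on $\mathcal C$. Define

$$W=\frac{|s|^2}{\phi}+\frac\rho2\,\mathrm{dist}(K,\mathcal C)^2 .$$

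The squared distance is continuously differentiable with gradient $2(K-P)$, where $P$ is the projection of $K$ onto $\mathcal C$. Thus $W$ eventually satisfies (10) with this $P$.

Eventually $|s|^2/\phi\le\alpha C_0^2\le\rho r^2$. Then $W\ge3\rho r^2$ implies $\mathrm{dist}(K,\mathcal C)\ge2r$, and so $\mathrm{dist}(K,\mathcal M)\ge r$. In that case (10) and (12) give, for small $\alpha$,

$$\dot W\le-\ell\,\big[(1-\alpha)(\Gamma+3g)-(1+\alpha)(\Gamma+g)\big]\le-g\ell .$$

The jumps of $W$ are downward and $\int\ell=\infty$. Therefore eventually $W\le3\rho r^2$, and $\mathrm{dist}(K,\mathcal M)\le(\sqrt6+1)r<4r$. Applying this step with $r/4$ in place of $r$ completes the proof. □

***Remark:*** By Lemma II.2, the default schedule covers all periodic and almost periodic uncertainties, and almost surely all stationary ones. No period, spectrum, mixing rate or bound is needed. If the minimizer is unique, each gain converges and the input attains the lower bound of Lemma II.1.

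***Remark:*** Channels may have private costs. Let $c_i$ be convex and $C^1$, with $c_i(0)=0$ and $0<\underline c\le c_i'\le1$. Replace $\xi_i$ in (7) by $c_i'(K_i)\xi_i$. Since $(K_i-P_i)c_i'(K_i)\xi_i\ge c_i(K_i)-c_i(P_i)$, the same proofs apply with $\sum_ic_i(K_i)$ as the objective. If the costs are strictly convex and $\alpha_\infty=0$, then $K(t)$ converges to the unique optimum.

## IV. PARAMETER TUNING AND IMPLEMENTATION ISSUES

### A. On the $\rho$-, $w$- and $\lambda$-tuning

Any $\rho>0$ is allowed, so it can be set by the admissible rate of the gain. Taking $w_j>0$ makes the feedback continuous in the measurement and leaves room for noise of size $w_j$.

For a periodic uncertainty the epochs may have a constant length, and $\phi,\ell,w$ may be constant too. Theorem III.2 then gives a time-invariant law that is nearly optimal under small persistent noise. How small (8) must be depends on the uncertainty. Letting (8) vanish removes this dependence, at the price of speed, because a gain falls by at most $\lambda_j/\rho$ per epoch.

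### B. On the Epoch Tuning

Each uncertainty in Lemma II.2(c) is handled by some choice of epochs. One may therefore hope for a law that needs no such choice. We show that there is none.

An *independent law* is a family of deterministic causal maps $\sigma_i(\cdot)\mapsto K_i(\cdot)\ge0$ with $|\dot K_i|\le1/\rho$, used with ideal relays. We require that closed-loop solutions can be continued under any continuation of the uncertainty. The maps may differ between channels, depend on $m$ and on time, have unlimited memory, and both raise and lower the gains.

Consider the scalar plants

$$\dot s=-s+\sum_ib_i(t)u_i+d(t),\qquad s(0)=0,\tag{13}$$

with piecewise constant $b_i\in\{0,1\}$, never all zero, and piecewise constant $|d|\le1$. Put $H_m=\sum_{p=1}^m1/p>\ln m$.

**Theorem IV.1:** Let $m\ge2$ and $0<\epsilon<1$. Suppose an independent law gives $s\to0$ for all solutions of (13) whenever the uncertainty is recurrent for some epochs. Then there are an eventually constant uncertainty with $\Gamma=\Gamma_0=1$ and a solution for which

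$$\limsup_{t\to\infty}\|K(t)\|_1\ge(1-\epsilon)H_m .$$

The harmonic pattern is that of online covering [15], where variables cannot decrease. To handle gains that can, we adapt the locking argument of inductive inference [16].

*Proof:* Call channel $i$ active if $b_i=1$. Suppose a trajectory has been built up to a time $T$ with $s(T)=0$, and fix the active set $I$. We use two continuations.

- A *rest* has $d=0$, $u=0$ and $s=0$.
- A *pulse* has $d=1$ for one time unit, during which $s\ge0$, and then $d=-1$ until $s$ is back at zero. The return takes finite time, since $\dot s\le-1$ while $s>0$.

Suppose a pulse starts at a time $t_0$ with $\sum_{i\in I}K_i(t_0)<1-\epsilon$. Put $h=\min\{1,\rho\epsilon/(2m)\}$. By the rate limit, $\dot s\ge-s+\epsilon/2$ on $[t_0,t_0+h]$. Hence $s(t_0+h)\ge\frac\epsilon2(1-e^{-h})$.

Now examine the gains that an infinite rest would produce. If $\sum_{i\in I}K_i(t_0)<1-\epsilon$ at some $t_0\ge T+1$, rest until $t_0$, apply a pulse, and repeat from the new end time.

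If this never stopped, $s$ would not tend to zero. But the resulting uncertainty would have $\mathcal F=\{K\ge0:\sum_{i\in I}K_i\ge1\}$, and it would be recurrent for epochs that each contain a pulse. This contradicts the hypothesis. So we reach a finite trajectory after which an infinite rest gives

$$\sum_{i\in I}K_i(t)\ge1-\epsilon\qquad\text{for all large }t.\tag{14}$$

Start with all channels active and with $N_{m+1}=\mathbb N$. For $p=m,\dots,2$, run this procedure with the current active set, which has $p$ elements. By (14), there are an active channel $i_p$ and an infinite set $N_p\subset N_{p+1}$ such that, under the infinite rest,

$$K_{i_p}(t)\ge(1-\epsilon)/p\qquad\text{for }t\in N_p .$$

Deactivate $i_p$ permanently and go on to the next stage. From then on this channel measures $\sigma_{i_p}=0$, exactly as in the infinite rest. Its gain therefore satisfies the same inequality on the trajectory being built.

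When one channel $i_1$ remains, apply $d=1$ forever. This channel has always been active, so $\Gamma=\Gamma_0=1$. The uncertainty is recurrent, so $s\to0$. By (5), $\limsup_t\int_t^{t+h}(1-K_{i_1})\,d\tau\le0$ for every $h>0$. The rate limit then gives $\liminf K_{i_1}\ge1$. Adding the gains along $N_2$ proves the claim. □

### C. On Coordination

The loss in Theorem IV.1 is due to independence. It disappears if a coordinator reads $|s|$ and all $\sigma_i$ exactly and sets a common threshold.

Fix $\epsilon>0$ and let $\delta=\min\{\epsilon/(3m),1/\rho\}$. Use ideal relays and start with $K=0$. The coordinator keeps a level $p$, initially 1, and a budget $R=pm\delta$.

At each integer time $j+1$, unless it made an update at time $j$, the coordinator tests whether

$$\tfrac12|s(t_2)|^2-\tfrac12|s(t_1)|^2\le-\delta\int_{t_1}^{t_2}\|\sigma\|_1dt\qquad\text{for all }[t_1,t_2]\subset[j,j+1].\tag{15}$$

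If the test fails, it picks a violating interval. It takes $a_i$ proportional to $\int_{t_1}^{t_2}|\sigma_i|dt$, with $\|a\|_1=1$, and makes the update

$$K_i^+=\max\{0,\ K_i+\delta(a_i-\eta)\}.\tag{16}$$

Here $\eta\ge0$ is the least threshold for which $\|K^+\|_1\le R$. The gains move linearly to $K^+$ during the next time unit and are otherwise constant. After $2p^2m^2+1$ updates at level $p$, the level rises by one.

**Theorem IV.2:** Given the system (1) with $BB^T\succeq\beta^2I$ for some unknown $\beta>0$, this law satisfies

$$|\dot K_i|\le1/\rho,\qquad\|K(t)\|_1\le\Gamma_0+\epsilon\quad\text{for all }t\ge0,$$

for every initial state and with no recurrence assumption. It makes at most $3m^2p_*^3$ updates, where $p_*=\lceil\Gamma_0/(m\delta)\rceil+2$. Moreover, $s(t)=0$ from some finite time on.

The counting argument is that of the perceptron and of Yakubovich's finitely convergent algorithms [17], [18].

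*Proof:* Update (16) is the Euclidean projection of $K+\delta a$ onto $\{K\ge0:\|K\|_1\le R\}$, a set that contains $K$. Hence $|K^+-K|\le\delta$, which gives the rate bound.

Let $P\in\mathcal F_0$ have $\|P\|_1=\Gamma_0$, and put $Q=P+2\delta\mathbf 1$. The gain is constant on every tested interval. If (15) fails, (9) with $w=0$ gives

$$\sum_i(P_i+\delta-K_i)\int_{t_1}^{t_2}|\sigma_i|dt>0 .$$

So $a$ is well defined, and $(Q-K)^Ta\ge\delta$.

At level $p_*$ we have $\|Q\|_1\le R$. Each update at that level therefore gives

$$|K^+-Q|^2\le|K+\delta a-Q|^2\le|K-Q|^2-\delta^2 .$$

Since $K,Q\ge0$, we have $|K-Q|^2\le2R^2$. So at most $2p_*^2m^2$ updates occur at level $p_*$, and this level is never passed. Hence $R\le\Gamma_0+3m\delta\le\Gamma_0+\epsilon$. Summing over the levels bounds the number of updates.

After the last update has been carried out, every test succeeds. Then $\frac12\frac d{dt}|s|^2\le-\delta\beta|s|$ almost everywhere, so $s$ reaches zero in finite time and stays there. □

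## V. EXAMPLES

The following examples are analytical applications of Theorem III.2 with the default schedule.

### A. Regulation Problem

Consider the single-input loop $\dot s=-ks+u+d$ of [1]. Given bounded signals $\varphi_i(t)\ge0$, each with time average one, apply

$$u=-\sum_iK_i\varphi_i(t)\,\mathrm{sgn}(s).$$

This is (1) with $b_i=\varphi_i$. A gain vector suffices exactly when the envelope $\sum_iK_i\varphi_i(t)$ dominates $|d(t)|$. Suppose that some such envelope exists and that $(\varphi,d)$ is almost periodic or stationary. Then (7) approaches the dominating envelopes of least mean switching amplitude, almost surely in the stationary case.

### B. Network Tracking Problem

On a connected graph, let

$$\dot x_a=f_a(t)-\sum_{b\sim a}\big[(x_a-x_b)+K_{ab}\,\mathrm{sgn}(x_a-x_b)\big],\qquad K_{ab}=K_{ba},$$

with unknown bounded drifts $f_a$ whose average is $\bar f$. The deviation of $x$ from its average satisfies (1) on $\mathbf 1^\perp$. Here $A$ is the Laplacian and $B$ is the incidence matrix. By the max-flow min-cut theorem, $\mathcal F$ consists of the $K\ge0$ such that

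$$\sum_{a\in S,\ b\notin S,\ b\sim a}K_{ab}\ \ge\ \operatorname*{ess\,limsup}_{t\to\infty}\Big|\sum_{a\in S}\big(f_a(t)-\bar f(t)\big)\Big|\qquad\text{for every node set }S .$$

For almost periodic drifts, and almost surely for stationary ones, the agents synchronize and the total gain tends to the optimum under these exponentially many constraints. Each link uses only the difference between its two ends.

## VI. COMPARISON

We apply three existing designs channel by channel to scalar plants with $A=1$. In each example the uncertainty is constant or periodic and the minimizer is unique, so (7) with the default schedule converges to it.

*The integral law.* Let $m\ge3$, $d=1$, $b_1=1$, and $b_i=(m-1)^{-1/2}$ for $i\ge2$. Then $\Gamma=1$. Starting from zero, the law $\dot K_i=|\sigma_i|/\rho$ gives $K_i=zb_i$ with $z$ nondecreasing. If $\lim z<1/2$, then $\liminf s>0$ and $z$ diverges, which is absurd. Hence $\lim\|K\|_1\ge(1+\sqrt{m-1})/2$.

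*Memoryless laws, including barrier functions.* Let $m\ge3$, $d=1$ and $b_1=1$. Let the other channels have $b_i=1$ one at a time, cyclically, for one time unit each, and $b_i=0$ otherwise. Again $\Gamma=1$. If all channels use the same single-valued memoryless feedback, the two active inputs are equal. Keeping $|s|\le\eta$ forces each of them to have mean magnitude at least $(1-3\eta)/2$ over the time unit. Thus $\sum_i\limsup|u_i|\ge m(1-3\eta)/2$.

*The unscheduled law (6).* Let $b_2=\beta\in(0,1)$. Let $b_1=1$ and $d=c$ during the first third of each unit period, and let both vanish otherwise. Then $\Gamma=c$. The gain $K_1$ falls at the full rate for two thirds of each period unless it is zero, so eventually $K_1\le1/(3\rho)$.

Suppose that eventually $\beta K_2\le c/6$. The periodic solution of $\dot z=-z+d$ has minimum $c(e^{1/3}-1)/(e-1)>0.23c$. By comparison, $\liminf s\ge c/20-1/(3\rho)$. For large $c$ this keeps $\sigma_2$ a fixed distance outside the layer, so $K_2\to\infty$, a contradiction. Hence $\limsup K_2\ge\Gamma/(6\beta)$. Without the schedule, the overestimation factor is unbounded even for two channels.

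## VII. CONCLUSIONS

For strictly passive sliding dynamics and uncertainties that recur on a known time scale, independent rate-limited increase/decrease laws find the exact minimum total gain. They need no bound on the size of the uncertainty. Some knowledge of the recurrence time is necessary for independent laws, whereas a coordinator comes within any margin of $\Gamma_0$ without it when $B$ has uniformly full row rank. We have not obtained a convergence rate for (7), and the analysis does not cover sampling or unmodeled actuator dynamics.
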